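\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dif}{\mathrm d}
\newcommand{\law}{\mathcal L}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Cb}{\mathcal C_b^\infty}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

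\title[Sharp rates in step size and dimension for stable SDEs]
{Euler--Maruyama approximation of the invariant measure of a stable SDE:
the sharp total variation and Wasserstein rate in step size and dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\nu$ be the invariant measure of
\[
\dif X_t=b(X_t)\,\dif t+A\,\dif Z_t
\]
in $\R^d$, where $Z$ is rotationally invariant and $\alpha$-stable, $1<\alpha<2$, and $b$ is Lipschitz and dissipative at large distances. For the Euler--Maruyama scheme with decreasing steps $\gamma_n$, Chen, Jin, Xiao and Xu proved a Wasserstein-1 error bound of order $\gamma_n^{1/\alpha}$. Their constant, and their restriction on the steps, are doubly exponential in $d$.

Under the same hypotheses on $b$, we prove that the scheme started at $x$ has error at most $C(\sqrt d+|b(x)|)\gamma_n$, in total variation as well as in the Wasserstein-1 distance. There is no logarithmic factor, and neither $C$ nor the restriction on the steps depends on $d$. A linear example shows that the order $\sqrt d\,\gamma_n$ is optimal in both distances, jointly in $d$ and $\gamma_n$. For the scheme with Pareto innovations we obtain the order $\sqrt d\,\gamma_n^{(2-\alpha)/\alpha}$ in both distances, again for Lipschitz $b$. This is optimal in $\gamma_n$, and for the Wasserstein-1 distance also in $d$.
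\end{abstract}

\maketitle

\section{Introduction and main results}

Fix $\alpha\in(1,2)$ and let $(Z_t)_{t\ge0}$ be the L\'evy process in $\R^d$ with $\E e^{i\la\xi,Z_t\ra}=e^{-t|\xi|^\alpha}$. This paper concerns the stochastic differential equation (SDE)
\begin{equation}\label{SDE}
\dif X_t=b(X_t)\,\dif t+A\,\dif Z_t,\qquad X_0=x,
\end{equation}
with an invertible matrix $A$. Assumption \ref{A1} below guarantees a unique invariant probability measure $\nu$, from which one wishes to sample.

Given step sizes $\gamma_k>0$, put $t_0=0$ and $t_n=\gamma_1+\dots+\gamma_n$. The Euler--Maruyama (EM) scheme is
\begin{equation}\label{EM}
Y_{t_n}=Y_{t_{n-1}}+\gamma_nb(Y_{t_{n-1}})+A(Z_{t_n}-Z_{t_{n-1}}),\qquad Y_0=x.
\end{equation}
A second scheme, studied in \cite{CDSX,CJXX}, uses i.i.d.\ vectors $\tilde Z_n$ with the Pareto density $p(z)=\alpha\sigma_{d-1}^{-1}|z|^{-d-\alpha}\mathbf 1_{\{|z|>1\}}$:
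\begin{equation}\label{EM2}
\tilde Y_{t_n}=\tilde Y_{t_{n-1}}+\gamma_nb(\tilde Y_{t_{n-1}})+\beta^{-1}\gamma_n^{1/\alpha}A\tilde Z_n,\qquad \tilde Y_0=x.
\end{equation}
Here $\sigma_{d-1}=2\pi^{d/2}/\Gamma(\frac d2)$ and $\beta^\alpha=\alpha/(\sigma_{d-1}d_\alpha)$, where
$d_\alpha=\alpha2^{\alpha-1}\pi^{-d/2}\Gamma(\frac{d+\alpha}2)/\Gamma(1-\frac\alpha2)$
is the constant in the L\'evy measure $d_\alpha|z|^{-d-\alpha}\dif z$ of $Z$.

\subsection{Motivations and related work}
Chen, Deng, Schilling and Xu \cite{CDSX} analysed both schemes for a constant step $\gamma$ and a drift with two bounded derivatives. They obtained the Wasserstein-1 rates $\gamma^{1-\eps}$ and $\gamma^{(2-\alpha)/\alpha}$. The work closest to ours is that of Chen, Jin, Xiao and Xu \cite{CJXX}, who treated decreasing steps, following the study of diffusions by Pag\`es and Panloup \cite{PP}. For Lipschitz $b$ they bound the Wasserstein-1 error of \eqref{EM} by a multiple of
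\begin{equation}\label{old}
\rho_d^{-1}e^{d^{4-2\alpha}2^d}d^5(1+|x|)\,\gamma_n^{1/\alpha},\qquad \rho_d=d^{2\alpha-4}2^{-d}e^{-d^{4-2\alpha}2^d}.
\end{equation}
Steps $\gamma_k=c/k$ are admissible there only if $c$ is at least of order $1/\rho_d$. If $b$ also has bounded second derivatives, they obtain the rate $\gamma_n^{1-\eps}$ for \eqref{EM} and $\gamma_n^{(2-\alpha)/\alpha}$ for \eqref{EM2}, with similar constants.

Chen, Xu, Zhang and Zhang \cite{CXZZ} allow multiplicative noise and H\"older coefficients; for Lipschitz coefficients their Wasserstein-1 rate is again $\gamma^{1/\alpha}$. On a bounded time interval, Fitoussi and Menozzi \cite{FM} prove the rate $\gamma^{(\alpha+\delta-1)/\alpha}$ for the densities when the drift is bounded and $\delta$-H\"older, $\delta<1$. Bally and Qin \cite{BQ} study decreasing-step schemes for a class of jump equations in total variation. These three papers work in fixed dimension.

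For sampling, the dependence on $d$ matters as much as the dependence on $\gamma_n$. In the Brownian case, see \cite{DE} and the recent paper of Pedrotti and Whalley \cite{PW}, who proved a Wasserstein-2 bias of order $\sqrt d\,\gamma$ for strongly convex potentials with Lipschitz gradient. Their argument uses reversibility, convexity and second moments, none of which is available for \eqref{SDE}.

We show that the worst-case error of \eqref{EM} has exact order $\sqrt d\,\gamma_n$, even in total variation. The proof starts from two known ideas. As in Zhang \cite{Zh}, we write $Z$ as a subordinated Brownian motion and condition on the subordinator. As in Gy\"ongy and Krylov \cite{GK}, we view a splitting scheme as the original equation with a perturbed clock, and integrate by parts against the difference of the clocks. What remains is to bound the commutator of $\Delta$ and $\la b,\nabla\ra$ along a nonreversible, nonstationary diffusion by $C\sqrt d$, using one derivative of $b$ and none of the test function. A direct estimate diverges logarithmically. The main new step is a square function estimate for $b$ along the diffusion, with the right dependence on $d$ (Lemma \ref{l:LP}), which removes this divergence.

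\subsection{Notations}
For vectors, matrices and higher tensors, $|\cdot|$ and $\la\cdot,\cdot\ra$ are the Euclidean (Hilbert--Schmidt) norm and inner product, and $\|F\|_\infty=\sup|F|$. The operator norm is $\|\cdot\|_{\rm op}$. For a vector field $F$ we write $(\nabla F)_{ij}=\partial_jF_i$; note that $|\dv F|\le\sqrt d\,|\nabla F|$. The space $\Cb$ consists of the smooth functions that are bounded together with each derivative. The Lipschitz constant of $h$ is $\Lip(h)$.

For probability measures with finite first moment, set
\[
W_1(\mu,\mu')=\sup_{\Lip(h)\le1}|\mu(h)-\mu'(h)|,\qquad
\TV(\mu,\mu')=\sup_{0\le h\le1}|\mu(h)-\mu'(h)|,
\]
and
\[
\W=W_1+\TV.
\]
We measure the regularity of $\mu$ by
\[
\D(\mu)=\sup\{|\mu(\dv F)|:\ F\in\Cb(\R^d,\R^d),\ \|F\|_\infty\le1\}.
\]
The suprema defining $W_1$ and $\TV$ may be restricted to $\Cb$. Hence all these functionals are convex, and lower semicontinuous under weak convergence. The law of $X$ is $\law(X)$, and a superscript $x$ indicates the starting point.

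\subsection{Assumptions and main results}
The conditions on $b$ are those of \cite{CJXX}.

\begin{assumption}\label{A1}
There are $L,\theta_1,\Lambda>0$ and $K\ge0$ such that $\|A\|_{\rm op}\le\Lambda$, $\|A^{-1}\|_{\rm op}\le\Lambda$ and, for all $x,y\in\R^d$,
\[
|b(x)-b(y)|\le L|x-y|,\qquad \la x-y,b(x)-b(y)\ra\le-\theta_1|x-y|^2+K.
\]
We write $\Theta=(\alpha,L,\theta_1,K,\Lambda)$.
\end{assumption}

\begin{assumption}\label{A2}
The sequence $(\gamma_k)$ is nonincreasing, $\gamma_k\to0$, $\sum_k\gamma_k=\infty$, and
\[
\omega:=\limsup_{k\to\infty}\frac{\gamma_k-\gamma_{k+1}}{\gamma_{k+1}^2}<\infty.
\]
\end{assumption}

Throughout, $\rho>0$ is the contraction rate of Lemma \ref{l:erg}. It depends on $\Theta$ only, and in particular not on $d$.

\begin{theorem}\label{T1}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and $\omega<\rho$. There is a constant $C$, depending only on $\Theta$ and the sequence $(\gamma_k)$, such that for all $d\ge1$, $x\in\R^d$ and $n\ge1$,
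\begin{align*}
\W\big(\law(X^x_{t_n}),\law(Y^x_{t_n})\big)&\le C\big(\sqrt d+|b(x)|\big)\gamma_n,\\
\W\big(\nu,\law(Y^x_{t_n})\big)&\le C\big(\sqrt d+|b(x)|\big)\gamma_n.
\end{align*}
\end{theorem}

The Pareto scheme needs no further smoothness of $b$ either.

\begin{theorem}\label{T2}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and $\frac{2-\alpha}\alpha\,\omega<\rho$. There is a constant $C$, depending only on $\Theta$ and the sequence $(\gamma_k)$, such that for all $d\ge1$, $x\in\R^d$ and $n\ge1$,
\begin{align*}
\W\big(\law(X^x_{t_n}),\law(\tilde Y^x_{t_n})\big)&\le C\big(\sqrt d+|b(x)|\big)\gamma_n^{(2-\alpha)/\alpha},\\
\W\big(\nu,\law(\tilde Y^x_{t_n})\big)&\le C\big(\sqrt d+|b(x)|\big)\gamma_n^{(2-\alpha)/\alpha}.
\end{align*}
\end{theorem}

The following lower bounds are uniform in the dimension.

\begin{theorem}\label{T3}
Let $A=I$ and let Assumption \ref{A2} hold with $\omega<\alpha$. There are $c>0$ and $n_0$, depending only on $\alpha$ and $(\gamma_k)$, with the following property. For every $d\ge3$ there is a linear drift satisfying Assumption \ref{A1} with $L=\sqrt2$, $\theta_1=1$, $K=0$, such that for all $n\ge n_0$,
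\begin{align}
\TV\big(\nu,\law(Y^0_{t_n})\big)&\ge c\min\{1,\sqrt d\,\gamma_n\},&
W_1\big(\nu,\law(Y^0_{t_n})\big)&\ge c\sqrt d\,\gamma_n,\label{low1}\\
\TV\big(\nu,\law(\tilde Y^0_{t_n})\big)&\ge c\,\gamma_n^{(2-\alpha)/\alpha},&
W_1\big(\nu,\law(\tilde Y^0_{t_n})\big)&\ge c\sqrt d\,\gamma_n^{(2-\alpha)/\alpha}.\label{low2}
\end{align}
\end{theorem}

\begin{remark}
(i) Theorem \ref{T1} is therefore sharp in both $d$ and $\gamma_n$, for each of the two distances. So is Theorem \ref{T2} for $W_1$. For the Pareto scheme in total variation the power of $\gamma_n$ is sharp, but we do not know the optimal power of $d$.

(ii) The steps $\gamma_k=ck^{-a}$ with $0<a<1$ have $\omega=0$. The steps $\gamma_k=c/k$ have $\omega=1/c$, so a single choice of $c$ works in all dimensions.

(iii) The step size condition of \cite{CJXX} with exponent $\theta$ reads $\theta\omega<\rho_d$ in our notation. Our proof gives the rate $\gamma_n^\theta$ for \eqref{EM} whenever $0<\theta\le1$ and $\theta\omega<\rho$. Moreover, any $\rho$ for which \eqref{contr} holds may be used, with $C$ then depending also on that $\rho$ and its $C_0$.

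(iv) The computation behind \eqref{old} lets $\Lambda$ grow like $\sqrt d$, which affects the powers of $d$. The factor $2^d$ comes from an overlap estimate for the L\'evy measure and is present also when $A=I$.
\end{remark}

Section \ref{s:proof} derives Theorems \ref{T1} and \ref{T2} from three auxiliary results, which are proved in Section \ref{s:aux}. Theorem \ref{T3} is proved in Appendix \ref{s:low}.

\section{Proof of Theorems \ref{T1} and \ref{T2}}\label{s:proof}

Let $P_tf(x)=\E f(X^x_t)$, and let $Q_k$ and $\tilde Q_k$ be the kernels of the $k$th step of \eqref{EM} and \eqref{EM2}. Thus $\law(Y^x_{t_n})=\delta_xQ_1\cdots Q_n$. We abbreviate
\[
V(x)=\sqrt d+|b(x)|.
\]
We realise the noise as $Z_t=B_{S_t}$. Here $B$ is a Brownian motion with generator $\Delta$ and semigroup $H_r=e^{r\Delta}$, and $S$ is an independent subordinator with $\E e^{-sS_t}=e^{-ts^{\alpha/2}}$. The paths of $S$ are strictly increasing, and its law does not depend on $d$. By scaling,
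\begin{equation}\label{Smom}
\E S_t^q=C_{\alpha,q}\,t^{2q/\alpha}<\infty\qquad(-\infty<q<\alpha/2).
\end{equation}
Also $\beta^{-\alpha}=2^\alpha\Gamma(\frac{d+\alpha}2)/\big(\Gamma(\frac d2)\Gamma(1-\frac\alpha2)\big)$. Hence, with constants depending only on $\alpha$,
\begin{equation}\label{Zmom}
\beta^{-1}\asymp\sqrt d,\qquad \E|Z_t|+\E|\beta^{-1}t^{1/\alpha}\tilde Z_1|\le C\sqrt d\,t^{1/\alpha}.
\end{equation}

\subsection{Auxiliary propositions and lemmas}
The first ingredient is a contraction estimate whose constants do not depend on $d$.

\begin{lemma}\label{l:erg}
Under Assumption \ref{A1} there are $C_0,\rho>0$, depending only on $\Theta$, such that
\begin{equation}\label{contr}
\W(\mu P_t,\mu'P_t)\le C_0e^{-\rho t}\,\W(\mu,\mu'),\qquad t\ge0,
\end{equation}
for all $\mu,\mu'$ with finite first moment. The invariant probability measure $\nu$ exists and is unique. It satisfies $\W(\delta_x,\nu)\le C_0V(x)$ and $\nu(|b|)\le C_0\sqrt d$.
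\end{lemma}

The other two ingredients are error bounds on a bounded time interval. In both, $C_T$ depends only on $\alpha,L,\Lambda$ and $T$.

\begin{proposition}\label{p:EM}
Under Assumption \ref{A1}, for any positive steps with $t_n\le T$,
\[
\W(\delta_xP_{t_n},\delta_xQ_1\cdots Q_n)\le C_TV(x)\max_{k\le n}\gamma_k.
\]
\end{proposition}

\begin{proposition}\label{p:Par}
Under Assumption \ref{A1}, suppose that $2\le t_n\le T$, $\gamma_1\le1$, and $\gamma_{k+1}\le\gamma_k\le2\gamma_{k+1}$ for $k<n$. Then
\[
\W(\delta_xP_{t_n},\delta_x\tilde Q_1\cdots\tilde Q_n)\le C_TV(x)\gamma_1^{(2-\alpha)/\alpha}.
\]
\end{proposition}

\subsection{Proof of the two theorems}
Let either $\mu_n=\law(Y^x_{t_n})$ and $0<\theta\le1$, or $\mu_n=\law(\tilde Y^x_{t_n})$ and $0<\theta\le\frac{2-\alpha}\alpha$. Assume $\theta\omega<\rho$. The theorems correspond to the largest values of $\theta$. Put $e_n=\W(\mu_n,\nu)$.

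Suppose that $2\le t_n-t_m\le T$, $\gamma_{m+1}\le1$, and $\gamma_k\le2\gamma_{k+1}$ for $k>m$. Apply Proposition \ref{p:EM} or \ref{p:Par} to the steps $\gamma_{m+1},\dots,\gamma_n$ and integrate over the starting point. This gives
\[
\W(\mu_n,\mu_mP_{t_n-t_m})\le C_T\,\mu_m(V)\,\gamma_{m+1}^\theta.
\]
By Lemma \ref{l:erg}, $\mu_m(V)\le\nu(V)+Le_m\le(1+C_0)\sqrt d+Le_m$. Using \eqref{contr} and the invariance of $\nu$, and enlarging $C_T$, we get
\begin{equation}\label{rec}
e_n\le\big(C_0e^{-\rho(t_n-t_m)}+C_T\gamma_{m+1}^\theta\big)e_m+C_T\sqrt d\,\gamma_{m+1}^\theta.
\end{equation}

Choose $\omega'>\omega$ with $\theta\omega'<\rho$, and then $T\ge3$ with $C_0e^{-\rho(T-1)+\theta\omega'T}\le\frac14$. By Assumption \ref{A2} there is $k_0\ge1$ such that
\[
\gamma_k\le1,\qquad \gamma_k/\gamma_{k+1}\le e^{\omega'\gamma_{k+1}}\le2,\qquad C_T\gamma_k^\theta e^{\theta\omega'T}\le\tfrac14\qquad(k\ge k_0).
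\]
None of these choices involves $d$. Multiplying the middle inequalities yields
\begin{equation}\label{ratio}
\gamma_m\le e^{\omega'(t_n-t_m)}\gamma_n\qquad(k_0\le m\le n).
\end{equation}
If $t_n\ge t_{k_0}+T$, there is $m\ge k_0$ with $T-1\le t_n-t_m\le T$. For this $m$, \eqref{rec} and \eqref{ratio} give
\[
\gamma_n^{-\theta}e_n\le\tfrac12\gamma_m^{-\theta}e_m+C\sqrt d.
\]
For each of the finitely many remaining $n$, the definition of the scheme and \eqref{Zmom} give $W_1(\mu_n,\delta_x)\le CV(x)$. Hence $\gamma_n^{-\theta}e_n\le CV(x)$ for these $n$, by Lemma \ref{l:erg}. By induction, $e_n\le CV(x)\gamma_n^\theta$ for all $n\ge1$. This is the second bound in each theorem.

Finally, \eqref{ratio} implies $e^{-\rho t_n}\le C\gamma_n^\theta$. Thus $\W(\delta_xP_{t_n},\nu)\le CV(x)\gamma_n^\theta$ by Lemma \ref{l:erg}, and the first bound follows from the triangle inequality. \qed

\begin{remark}
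Inequality \eqref{rec} also holds for a constant step $\gamma$. With $T$ large, $\gamma\le\gamma_*(\Theta)$ and $N=\lfloor T/\gamma\rfloor$, it gives $e_{jN}\le2^{-j}C_0V(x)+C\sqrt d\,\gamma$ for the scheme \eqref{EM}. So accuracy $\eps\in(0,\frac12)$ in total variation and in $W_1$ is reached after $O\big(\sqrt d\,\eps^{-1}\log(V(x)/\eps)\big)$ iterations.
\end{remark}

\section{Proof of the auxiliary results in Section \ref{s:proof}}\label{s:aux}

Dissipativity is used only in Section \ref{s:erg}. Until then we make two reductions. First, we take $A=I$. Indeed, the substitution $x\mapsto A^{-1}x$ replaces $b$ by the $\Lambda^2L$-Lipschitz drift $A^{-1}b(A\,\cdot)$, preserves $\TV$, and changes $W_1$ and $V$ by bounded factors. Second, we assume that $b$ is smooth and that its derivatives of every positive order are bounded. Indeed, the drifts
\[
b_r:=H_rb\qquad(r>0)
\]
have this property, are $L$-Lipschitz, and converge uniformly to $b$ as $r\to0$. The corresponding solutions and schemes converge almost surely, so our bounds on distances pass to the limit.

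In Sections \ref{s:diff}--\ref{s:par}, $C$ depends only on $\alpha$, $L$ and $T$. We often use $\|\nabla b\|_{\rm op}\le L$, $|\nabla b|\le L\sqrt d$, and the following identity for vector fields $F,G$:
\begin{equation}\label{ibp}
\dv\big((\nabla F)^\top G\big)=\la\Delta F,G\ra+\la\nabla F,\nabla G\ra.
\end{equation}

\subsection{Estimates for a diffusion with weighted drift}\label{s:diff}
Let $U>0$. A \emph{weight} is a continuous function $\lambda:[0,U]\to[0,\infty)$ with $\int_0^U\lambda\le T$. Consider
\begin{equation}\label{diff}
\dif\hat X_u=\lambda(u)b(\hat X_u)\,\dif u+\dif B_u,\qquad0\le u\le U.
\end{equation}
Let $\mathcal G_u=\Delta+\lambda(u)\la b,\nabla\ra$ be its generator and $R_{u,v}$ its transition operators, acting componentwise on vector or matrix valued functions. These operators preserve $\Cb$, and the Kolmogorov equations hold classically. Fix $x$ and put
\[
\mu_u=\delta_xR_{0,u},\qquad
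\Xi(\lambda)=\sqrt d+\big(|b(x)|+\sqrt{dU}\big)\int_0^U\frac{\lambda(u)}{\sqrt{U-u}}\,\dif u.
\]
We stress that the constants below do not depend on $U$ or on $\sup\lambda$.

In the next lemma, \eqref{g2} is the reverse Poincar\'e inequality, proved by the usual semigroup interpolation \cite{BGL}. The argument for \eqref{g3} is the one used in \cite[Lemma 2.7]{CXZZ}. What matters for us is that these bounds hold in the Hilbert--Schmidt norm with no factor depending on $d$.

\begin{lemma}\label{l:basic}
Let $F\in\Cb$ take values in any Euclidean space, let $h\in\Cb$ be scalar, and put $f_u=R_{u,U}h$. For $0\le u<v\le U$,
\begin{align}
|\nabla R_{u,v}F-R_{u,v}\nabla F|&\le C\Big(\int_u^v\lambda\Big)R_{u,v}|\nabla F|,\label{g1}\\
|\nabla R_{u,v}F|^2&\le\frac C{v-u}\,R_{u,v}|F|^2,\label{g2}\\
|\nabla^2f_u-\nabla R_{u,v}\nabla f_v|&\le C\int_u^v\frac{\lambda(r)\|\nabla f_r\|_\infty}{\sqrt{r-u}}\,\dif r,\label{g3}\\
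\mu_v(|b|)&\le C\big(|b(x)|+\sqrt{dU}\big),\label{g4}\\
\D(\mu_v)&\le D_v:=C\sqrt d\,\Big(\frac1{\sqrt v}+\int_0^v\frac{\lambda(r)}{\sqrt{v-r}}\,\dif r\Big).\label{g5}
\end{align}
Moreover,
\begin{equation}\label{g6}
\int_0^UD_v\,\dif v\le C\sqrt{dU},\qquad\int_0^U\frac{D_v}{\sqrt{U-v}}\,\dif v\le C\sqrt d.
\end{equation}
\end{lemma}

\begin{proof}
The Jacobian $J_{u,v}$ of the flow of \eqref{diff} solves $\partial_vJ_{u,v}=\lambda(v)\nabla b(\hat X_v)J_{u,v}$ with $J_{u,u}=I$. Hence $\|J_{u,v}-I\|_{\rm op}\le C\int_u^v\lambda$. Since $\nabla R_{u,v}F(y)=\E[\nabla F(\hat X_v)J_{u,v}\mid\hat X_u=y]$, this proves \eqref{g1}.

By It\^o's formula,
\begin{equation}\label{energy}
R_{u,v}|F|^2-|R_{u,v}F|^2=2\int_u^vR_{u,r}|\nabla R_{r,v}F|^2\,\dif r.
\end{equation}
By \eqref{g1} and Jensen's inequality, $|\nabla R_{u,v}F|^2\le CR_{u,r}|\nabla R_{r,v}F|^2$ for every $r\in[u,v]$. This gives \eqref{g2}.

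Differentiating the backward equation gives $(\partial_r+\mathcal G_r)\nabla f_r=-\lambda(r)(\nabla b)^\top\nabla f_r$. Therefore
\[
\nabla f_u=R_{u,v}\nabla f_v+\int_u^v\lambda(r)R_{u,r}\big[(\nabla b)^\top\nabla f_r\big]\dif r.
\]
Take the gradient, and apply \eqref{g2} and $|(\nabla b)^\top\nabla f_r|\le L|\nabla f_r|$, to get \eqref{g3}. Gronwall's inequality for $\E|\hat X_v-x|$ gives \eqref{g4}.

Now let $F$ be a vector field with $\|F\|_\infty\le1$, and put $F_r=R_{r,v}F$. Then $(\partial_r+\mathcal G_r)\dv F_r=-\lambda(r)\tr(\nabla F_r\nabla b)$, so
\[
\mu_v(\dv F)=\dv F_0(x)-\int_0^v\lambda(r)\,\mu_r\big(\tr(\nabla F_r\nabla b)\big)\dif r.
\]
Here $|\dv F_0|\le\sqrt d\,|\nabla F_0|$ and $|\tr(\nabla F_r\nabla b)|\le L\sqrt d\,|\nabla F_r|$, while $|\nabla F_r|\le C(v-r)^{-1/2}$ by \eqref{g2}. This proves \eqref{g5}. Finally, \eqref{g6} follows from Fubini's theorem and $\int_r^U(v-r)^{-1/2}(U-v)^{-1/2}\dif v=\pi$.
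\end{proof}

The next lemma is a Littlewood--Paley type inequality for $b$. Its version for Lebesgue measure is classical \cite{St}. Here the measure moves with the scale, and the resulting errors are controlled by \eqref{g4} and \eqref{g6}.

\begin{lemma}\label{l:LP}
For $0<\eps\le1$,
\[
\int_0^U\mu_u\big(|\nabla^2b_{\eps(U-u)}|^2+|\Delta b_{\eps(U-u)}|^2\big)\dif u\le C\eps^{-3/2}\,\Xi(\lambda)^2.
\]
\end{lemma}

\begin{proof}
For a unit vector $e$, the fields $\partial_eb$ and $(\nabla b)^\top e$ are bounded by $L$. We have $\partial_e\nabla b_r=\nabla H_r\partial_eb$ and $\la e,\Delta b_r\ra=\dv H_r[(\nabla b)^\top e]$. So \eqref{g2} with $\lambda=0$ gives
\begin{equation}\label{br}
|\partial_e\nabla b_r|\le Cr^{-1/2},\qquad|\Delta b_r|\le C\sqrt{d/r}.
\end{equation}
Put $q_r=|\nabla b_r|^2\in[0,L^2d]$ and $F_r=\frac12\nabla q_r+(\nabla b_r)^\top\Delta b_r$. By \eqref{br},
\[
|\nabla q_r|+|F_r|\le C\sqrt{d/r}.
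\]
Since $\partial_rq_r=2\la\nabla b_r,\nabla\Delta b_r\ra$, the product rule and \eqref{ibp} give
\[
\tfrac12\Delta q_r=|\nabla^2b_r|^2+\tfrac12\partial_rq_r,\qquad
\dv\big((\nabla b_r)^\top\Delta b_r\big)=|\Delta b_r|^2+\tfrac12\partial_rq_r.
\]
Thus $|\nabla^2b_r|^2+|\Delta b_r|^2=\dv F_r-\partial_rq_r$. Now let $r=\eps(U-u)$. Then $\frac{\dif}{\dif u}[\mu_u(q_r)]=\mu_u(\mathcal G_uq_r-\eps\partial_rq_r)$, and hence
\begin{align*}
\eps\,\mu_u\big(|\nabla^2b_r|^2+|\Delta b_r|^2\big)
&=\frac{\dif}{\dif u}[\mu_u(q_r)]+\mu_u\big(\dv(\eps F_r-\nabla q_r)\big)-\lambda(u)\mu_u\big(\la b,\nabla q_r\ra\big)\\
&\le\frac{\dif}{\dif u}[\mu_u(q_r)]+\frac{C\sqrt d}{\sqrt{\eps(U-u)}}\big(D_u+\lambda(u)\mu_u(|b|)\big).
\end{align*}
By \eqref{g4} and \eqref{g6}, the integral of the right side over $[0,U]$ is at most $L^2d+C\eps^{-1/2}\sqrt d\,\Xi(\lambda)$. Since $\sqrt d\le\Xi(\lambda)$, the lemma follows.
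\end{proof}

\subsection{Comparison of two weights}

\begin{lemma}\label{l:key}
Let $\lambda^0,\lambda^1$ be weights with the same integral, and put $\eta=\sup_{u\le U}|\int_0^u(\lambda^1-\lambda^0)|$. The corresponding laws at time $U$, both started at $x$, satisfy
\[
W_1(\mu^0_U,\mu^1_U)\le C\eta\sqrt{dU},\qquad
\TV(\mu^0_U,\mu^1_U)\le C\eta\,\big(\Xi(\lambda^0)+\Xi(\lambda^1)\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a commutator.} For $a\in[0,1]$ consider the weight $\lambda=(1-a)\lambda^0+a\lambda^1$, and note that $\Xi:=\Xi(\lambda)\le\Xi(\lambda^0)+\Xi(\lambda^1)$. Let $h\in\Cb$. In the notation of Lemma \ref{l:basic} for this weight, set $\varphi(u)=\mu_u(\la b,\nabla f_u\ra)$. Duhamel's formula and an integration by parts give
\[
\frac{\dif}{\dif a}\mu_U(h)=\int_0^U(\lambda^1-\lambda^0)(u)\varphi(u)\,\dif u
=-\int_0^U\Big(\int_0^u(\lambda^1-\lambda^0)\Big)\varphi'(u)\,\dif u.
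\]
There are no boundary terms because the two weights have the same integral. It therefore suffices to prove
\begin{equation}\label{goal}
\int_0^U|\varphi'|\le C\sqrt{dU}\ \text{ if }\Lip(h)\le1,\qquad
\int_0^U|\varphi'|\le C\,\Xi\ \text{ if }\|h\|_\infty\le1.
\end{equation}
We have $\varphi'(u)=\mu_u\big(\mathcal G_u\la b,\nabla f_u\ra-\la b,\nabla\mathcal G_uf_u\ra\big)$, and the terms containing $\lambda(u)$ cancel. What is left is $\mu_u\big(\la\Delta b,\nabla f_u\ra+2\la\nabla b,\nabla^2f_u\ra\big)$. By \eqref{ibp},
\begin{equation}\label{phi}
\varphi'(u)=\mu_u\big(\dv((\nabla b)^\top\nabla f_u)\big)+\mu_u\big(\la\nabla b,\nabla^2f_u\ra\big).
\end{equation}
From now on we write $w=U-u$.

\emph{Step 2: Lipschitz test functions.} Let $\Lip(h)\le1$. Then $\|\nabla f_u\|_\infty\le C$ by \eqref{g1}. By \eqref{phi}, \eqref{g5}, \eqref{g2}, and \eqref{g3} with $v=U$,
\[
|\varphi'(u)|\le CD_u+C\sqrt d\,\Big(\frac1{\sqrt w}+\int_u^U\frac{\lambda(r)}{\sqrt{r-u}}\,\dif r\Big).
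\]
Integration in $u$ gives the first bound in \eqref{goal}.

\emph{Step 3: bounded test functions.} Let $\|h\|_\infty\le1$. By \eqref{g2} and \eqref{energy},
\begin{equation}\label{fb}
\|\nabla f_u\|_\infty\le Cw^{-1/2},\qquad\int_0^U\mu_u(|\nabla f_u|^2)\,\dif u\le\tfrac12.
\end{equation}
So the first term of \eqref{phi} is bounded by $CD_uw^{-1/2}$, whose integral is at most $C\sqrt d$ by \eqref{g6}.

For the second term we need a smoothed version of $\nabla^2f_u$. Put
\[
u'=u+\tfrac w4,\qquad u''=u+\tfrac w2,\qquad G_u=R_{u',u''}\nabla f_{u''},\qquad M_u=R_{u,u'}\nabla G_u.
\]
By \eqref{g2}, $|\nabla G_u|^2\le Cw^{-1}R_{u',u''}|\nabla f_{u''}|^2$ and $|\nabla M_u|^2\le Cw^{-1}R_{u,u'}|\nabla G_u|^2$. Hence
\begin{equation}\label{M}
\|M_u\|_\infty\le\|\nabla G_u\|_\infty\le Cw^{-1},\qquad
\mu_u(|\nabla M_u|^2)\le Cw^{-2}\mu_{u''}(|\nabla f_{u''}|^2).
\end{equation}
Write $\mu_u(\la\nabla b,\nabla^2f_u\ra)=I_1(u)+I_2(u)+I_3(u)$, where
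\begin{gather*}
I_1=\mu_u\big(\la\nabla b_w,\nabla^2f_u\ra\big),\qquad
I_2=\mu_u\big(\la\nabla b-\nabla b_w,\nabla^2f_u-M_u\ra\big),\\
I_3=\mu_u\big(\la\nabla b-\nabla b_w,M_u\ra\big).
\end{gather*}

By \eqref{ibp}, $I_1=\mu_u\big(\dv((\nabla b_w)^\top\nabla f_u)\big)-\mu_u(\la\Delta b_w,\nabla f_u\ra)$. The first part is again bounded by $CD_uw^{-1/2}$. To the second we apply the Cauchy--Schwarz inequality, \eqref{fb}, and Lemma \ref{l:LP} with $\eps=1$. This gives $\int_0^U|I_1|\le C\,\Xi$.

For $I_2$, note that $R_{u,u''}\nabla f_{u''}=R_{u,u'}G_u$. By \eqref{g3} with $v=u''$ and \eqref{g1} with $F=G_u$,
\[
|\nabla^2f_u-M_u|\le\frac C{\sqrt w}\int_u^{u''}\frac{\lambda(r)}{\sqrt{r-u}}\,\dif r+\frac Cw\int_u^{u'}\lambda
\le C\int_u^{u''}\frac{\lambda(r)\,\dif r}{\sqrt{(U-r)(r-u)}}.
\]
The condition $u\le r\le u''$ means $0\le r-u\le U-r$. For fixed $r$, the integral of $((U-r)(r-u))^{-1/2}$ over such $u$ is at most $2$. Since $|\nabla b-\nabla b_w|\le2L\sqrt d$, we obtain $\int_0^U|I_2|\le C\sqrt d$.

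For $I_3$, use $\nabla b-\nabla b_w=-\int_0^w\Delta\nabla b_r\,\dif r$ and
\[
\la\Delta\nabla b_r,M_u\ra=\dv E_{r,u}-\sum_{k=1}^d\la\partial_k\nabla b_r,\partial_kM_u\ra,
\]
where the vector field $E_{r,u}$ is defined by $\la E_{r,u},e\ra=\la\partial_e\nabla b_r,M_u\ra$ for $e\in\R^d$. By \eqref{br} and \eqref{M}, $|E_{r,u}|\le Cr^{-1/2}w^{-1}$. Apply \eqref{g5} to the divergence. Apply the Cauchy--Schwarz inequality and \eqref{M} to the sum, and substitute $r=\eps w$. We get
\[
|I_3(u)|\le\frac{CD_u}{\sqrt w}+C\int_0^1\mu_u\big(|\nabla^2b_{\eps w}|^2\big)^{1/2}\,\mu_{u''}\big(|\nabla f_{u''}|^2\big)^{1/2}\,\dif\eps.
\]
Now integrate in $u$, noting that $\dif u=2\,\dif u''$. By \eqref{g6}, the Cauchy--Schwarz inequality, \eqref{fb} and Lemma \ref{l:LP},
\[
\int_0^U|I_3|\le C\sqrt d+C\,\Xi\int_0^1\eps^{-3/4}\dif\eps\le C\,\Xi.
\]
This proves the second bound in \eqref{goal}.
\end{proof}

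\subsection{Proof of Proposition \ref{p:EM}}
Let $(\Phi_t)_{t\in\R}$ be the flow of $\dot y=b(y)$. For $t,t_k\in[0,T]$, Gronwall's inequality and \eqref{Zmom} give
\begin{gather}
\E|X^y_t-y|\le CV(y)t^{1/\alpha},\qquad\E V(X^x_t)+\E V(Y^x_{t_k})\le CV(x),\label{mom}\\
\E|X^y_t-\Phi_t(y)-Z_t|\le C\sqrt d\,t^{1+1/\alpha},\qquad|\Phi_t(y)-y-tb(y)|\le Ct^2|b(y)|.\label{loc}
\end{gather}
For a partition $\pi=\{0=s_0<\dots<s_m=t\}$ with mesh $|\pi|$, define the splitting scheme
\[
X^\pi_0=x,\qquad X^\pi_i=\Phi_{s_i-s_{i-1}}(X^\pi_{i-1})+Z_{s_i}-Z_{s_{i-1}},
\]
and let $\delta_xP^\pi=\law(X^\pi_m)$. Summing the local errors in \eqref{loc} gives $\E|X^\pi_m-X^x_t|\le C\sqrt d\,|\pi|^{1/\alpha}$. In particular, $\delta_xP^\pi\to\delta_xP_t$ weakly as $|\pi|\to0$.

\begin{lemma}\label{l:split}
For $0<t\le T$ and every partition $\pi$ of $[0,t]$,
\begin{align}
\W(\delta_xP^\pi,\delta_xP_t)&\le CV(x)|\pi|,\label{s1}\\
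\TV(\delta_xP^\pi,\delta_yP^\pi)&\le\E\min\{1,C|x-y|S_t^{-1/2}\},\label{s2}\\
\D(\delta_xP_t)&\le C\sqrt d\,t^{-1/\alpha}.\label{s3}
\end{align}
The bound \eqref{s2} also holds with $P_t$ in place of $P^\pi$.
\end{lemma}

\begin{proof}
Condition on $S$, and put $U=S_t$ and $u_i=S_{s_i}$. Let $\mu^{\pi,x}_S$ be the conditional law of $X^\pi_m$. For $0<\delta<\min_i(u_i-u_{i-1})$, take a continuous probability density $\chi_\delta$ on $\R$ supported in $[0,\delta]$, and define the weight
\[
\lambda^\pi_\delta(u)=\sum_{i=1}^m(s_i-s_{i-1})\chi_\delta(u-u_{i-1}).
\]
Its integral over $[0,U]$ is $t$. Consider \eqref{diff} with this weight. By Gronwall's inequality, $\hat X_{u_{i-1}+\delta}$ differs from $\Phi_{s_i-s_{i-1}}(\hat X_{u_{i-1}})$ by at most $C$ times the oscillation of $B$ on $[u_{i-1},u_{i-1}+\delta]$. On $[u_{i-1}+\delta,u_i]$, the increments of $\hat X$ are those of $B$. Hence $\hat X_U\to X^\pi_m$ as $\delta\to0$. Also
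\[
\int_0^U\frac{\lambda^\pi_\delta(u)}{\sqrt{U-u}}\,\dif u\longrightarrow
\kappa_\pi:=\sum_{i=1}^m\frac{s_i-s_{i-1}}{\sqrt{S_t-S_{s_{i-1}}}}.
\]

The primitive of $\lambda^\pi_\delta$ is $\tau^\pi*\chi_\delta$, where $\tau^\pi=0$ on $(-\infty,0)$ and $\tau^\pi=s_i$ on $[u_{i-1},u_i)$. If $\pi'$ refines $\pi$, then $s_{i-1}<\tau^{\pi'}\le s_i$ on $[u_{i-1},u_i)$. So for small $\delta$, Lemma \ref{l:key} applies to $\lambda^\pi_\delta$ and $\lambda^{\pi'}_\delta$ with $\eta\le|\pi|$. Letting $\delta\to0$ in that lemma, in \eqref{g2} and in \eqref{g5}, we obtain
\begin{align*}
\W(\mu^{\pi,x}_S,\mu^{\pi',x}_S)&\le C|\pi|V(x)\big(1+\sqrt{S_t}\big)(1+\kappa_\pi+\kappa_{\pi'}),\\
\TV(\mu^{\pi,x}_S,\mu^{\pi,y}_S)&\le\min\{1,C|x-y|S_t^{-1/2}\},\\
\D(\mu^{\pi,x}_S)&\le C\sqrt d\,\big(S_t^{-1/2}+\kappa_\pi\big).
\end{align*}
For $s<t$ we have $\sqrt{S_t}\le\sqrt{S_s}+\sqrt{S_t-S_s}$. By independence of the increments and \eqref{Smom}, it follows that $\E[(1+\sqrt{S_t})(S_t-S_s)^{-1/2}]\le C(t-s)^{-1/\alpha}$. As $\alpha>1$,
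\[
\E\big[(1+\sqrt{S_t})\kappa_\pi\big]\le C\int_0^t(t-s)^{-1/\alpha}\dif s\le C
\]
for every partition. Average the three bounds over $S$, using convexity. The second one becomes \eqref{s2}. The remaining assertions follow by letting $|\pi'|\to0$ in the first, and $|\pi|\to0$ in the second and third.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:EM}]
Let $\pi=\{t_0,\dots,t_n\}$. In view of \eqref{s1}, it remains to compare $Q_1\cdots Q_n$ with $P^\pi=\hat Q_1\cdots\hat Q_n$, where $\hat Q_kf(y)=\E f(\Phi_{\gamma_k}(y)+Z_{\gamma_k})$. Let $0\le h\le1$ or $\Lip(h)\le1$, and put $g_k=(\hat Q_k\cdots\hat Q_nh)\circ\Phi_{-\gamma_k}$. Then
\[
\Lip(g_k)\le C(t_n-t_{k-1})^{-1/\alpha}.
\]
In the first case this follows from \eqref{s2} and \eqref{Smom}, and in the second from $\Lip(\Phi_s)\le e^{L|s|}$. Replacing one step at a time,
\[
Q_1\cdots Q_nh(x)-P^\pi h(x)=\sum_{k=1}^n\E\Big[g_k\big(Y_{t_{k-1}}+\gamma_kb(Y_{t_{k-1}})\big)-g_k\big(\Phi_{\gamma_k}(Y_{t_{k-1}})\big)\Big].
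\]
By \eqref{mom} and \eqref{loc}, the absolute value of this sum is at most
\[
CV(x)\sum_{k=1}^n\gamma_k^2(t_n-t_{k-1})^{-1/\alpha}\le CV(x)|\pi|.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{p:Par}}\label{s:par}
Put $\tilde\xi_k=\beta^{-1}\gamma_k^{1/\alpha}\tilde Z_k$ and
\[
\Psi_kf(y)=f(y+\gamma_kb(y)),\qquad N_kf(y)=\E f(y+Z_{\gamma_k}),\qquad\tilde N_kf(y)=\E f(y+\tilde\xi_k).
\]
Then $Q_k=\Psi_kN_k$ and $\tilde Q_k=\Psi_k\tilde N_k$. We first show that the Pareto chain smooths bounded functions at the same rate as the SDE.

\begin{lemma}\label{l:smooth}
If $0\le h\le1$, $k\le n$ and $t_n\le T$, then
$\Lip(\tilde N_k\tilde Q_{k+1}\cdots\tilde Q_nh)\le C(t_n-t_{k-1})^{-1/\alpha}$.
\end{lemma}

\begin{proof}
Condition on the integers $i_j=\lfloor\log_2|\tilde Z_j|\rfloor$, $k\le j\le n$. The vectors $2^{-i_j}\tilde Z_j$ are then independent, with density $\bar p(z)=(1-2^{-\alpha})^{-1}p(z)\mathbf 1_{\{|z|<2\}}$. The corresponding density of the radius is at most $4$ on $[1,2]$.

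For a unit vector $e$, the mean of $|\la e,\cdot\ra|$ over the unit sphere is at most $d^{-1/2}$. So the distributional derivative $\partial_e\bar p$ has an absolutely continuous part of mass at most $(d+\alpha)d^{-1/2}$, and a part on the two boundary spheres of mass at most $8d^{-1/2}$. Consequently, the conditional version of $\tilde N_j$ maps $[0,1]$-valued functions to functions with Lipschitz constant at most
\[
C\sqrt d\,\beta\gamma_j^{-1/\alpha}2^{-i_j}\le C\gamma_j^{-1/\alpha}2^{-i_j}.
\]
The operators to its right preserve $[0,1]$-valued functions. Those to its left multiply Lipschitz constants by at most $e^{LT}$ in total. Choosing the best $j$ and averaging, we bound the Lipschitz constant in the lemma by $C\,\E[1/\mathcal M]$, where $\mathcal M=\max_{k\le j\le n}\gamma_j^{1/\alpha}|\tilde Z_j|$. Finally,
\[
\PP(1/\mathcal M\ge s)=\prod_{j=k}^n(1-\gamma_js^\alpha)_+\le e^{-(t_n-t_{k-1})s^\alpha},
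\]
and we integrate over $s>0$.
\end{proof}

Next we compare single steps. The comparison through the generator of $Z$ follows \cite[Lemma 2.5]{CDSX}. We gain in the dimension by using only the Laplacian of the test function, which can be absorbed by $\D(\mu)$.

\begin{lemma}\label{l:step}
If $\gamma=\gamma_k\le1$ and $\mu$ has a finite first moment, then
\[
W_1(\mu Q_k,\mu\tilde Q_k)\le C\big(\sqrt d+\D(\mu)\big)\gamma^{2/\alpha},\qquad
\TV(\mu Q_k,\mu\tilde Q_k)\le C\big(\sqrt d+\D(\mu)\big)\gamma^{1/\alpha}.
\]
\end{lemma}

\begin{proof}
We drop the index $k$. We first claim that
\begin{equation}\label{lap}
|\E g(Z_\gamma)-\E g(\tilde\xi)|\le C\gamma^{2/\alpha}\|\Delta g\|_\infty,\qquad g\in\Cb.
\end{equation}
We may assume $g(0)=0$ and $\|\Delta g\|_\infty\le1$. The mean $\bar g(r)$ of $g$ over $\{|z|=r\}$ then satisfies $|\bar g(r)|\le r^2/(2d)$, by the divergence theorem. Let $\mathcal A$ be the generator of $Z$ and let $\eps=\gamma^{1/\alpha}/\beta$. The definition of $\beta$ gives
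\begin{equation}\label{trunc}
\gamma\mathcal Ag(0)=\alpha\eps^\alpha\int_0^\infty\frac{\bar g(r)}{r^{1+\alpha}}\,\dif r,\qquad
\E g(\tilde\xi)=\alpha\eps^\alpha\int_\eps^\infty\frac{\bar g(r)}{r^{1+\alpha}}\,\dif r.
\end{equation}
These differ by at most $C\eps^2/d\le C\gamma^{2/\alpha}$.

Next, $G(s)=H_sg(0)$ is $1$-Lipschitz on $[0,\infty)$, and $\E g(Z_t)=\E G(S_t)$. Let $\mathcal SG(s)=c_\alpha\int_0^\infty(G(s+v)-G(s))v^{-1-\alpha/2}\dif v$ be the generator of $S$ applied to $G$. Then $\mathcal SG(0)=\mathcal Ag(0)$, and
\[
|\mathcal SG(s)-\mathcal SG(0)|\le2c_\alpha\int_0^\infty\min\{s,v\}v^{-1-\alpha/2}\dif v=Cs^{1-\alpha/2}.
\]
Since $1-\alpha/2<\alpha/2$, Dynkin's formula and \eqref{Smom} give
\[
|\E g(Z_\gamma)-\gamma\mathcal Ag(0)|\le C\int_0^\gamma\E S_t^{1-\alpha/2}\,\dif t\le C\gamma^{2/\alpha}.
\]
This proves \eqref{lap}.

By the Lipschitz property of $b$ and \eqref{Zmom}, the drift step and the noise step almost commute:
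\begin{equation}\label{comm}
\|(\Psi N-N\Psi)f\|_\infty+\|(\Psi\tilde N-\tilde N\Psi)f\|_\infty\le C\sqrt d\,\gamma^{1+1/\alpha}\Lip(f).
\end{equation}
Let $h\in\Cb$ with $\Lip(h)\le1$. The function $g(z)=\int\Psi h(y+z)\mu(\dif y)$ satisfies $\|\Delta g\|_\infty\le(1+L)\D(\mu)$. So \eqref{lap} gives $|\mu((N-\tilde N)\Psi h)|\le C\D(\mu)\gamma^{2/\alpha}$. Together with \eqref{comm} and $\gamma^{1+1/\alpha}\le\gamma^{2/\alpha}$, this proves the $W_1$ bound.

Now let $h\in\Cb$ with $0\le h\le1$. As $N$ and $\tilde N$ commute,
\[
Q-\tilde Q=(I-\tilde N)\Psi N-(I-N)\Psi\tilde N+(\tilde N\Psi-\Psi\tilde N)N-(N\Psi-\Psi N)\tilde N.
\]
We have $\Lip(Nh)\le C\,\E S_\gamma^{-1/2}\le C\gamma^{-1/\alpha}$ by \eqref{g2} with $\lambda=0$, and $\Lip(\tilde Nh)\le C\gamma^{-1/\alpha}$ by Lemma \ref{l:smooth}. By \eqref{comm}, the last two terms applied to $h$ are therefore bounded by $C\sqrt d\,\gamma\le C\sqrt d\,\gamma^{1/\alpha}$.

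For the first two terms, let $\xi$ be $Z_\gamma$ or $\tilde\xi$, and let $f\in\Cb$ with $|f|\le1$. Then
\[
\E f(y+\xi)-f(y)=\dv F(y),\qquad F(y)=\int_0^1\E[\xi f(y+s\xi)]\,\dif s.
\]
By rotational invariance and \eqref{Zmom}, $|F|\le\sup_{|e|=1}\E|\la\xi,e\ra|\le d^{-1/2}\E|\xi|\le C\gamma^{1/\alpha}$. So after integration against $\mu$, the first two terms contribute at most $C\D(\mu)\gamma^{1/\alpha}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:Par}]
Let $0\le h\le1$ or $\Lip(h)\le1$. Put $\mu_k=\delta_xP_{t_k}$ and $g_k=\tilde Q_{k+1}\cdots\tilde Q_nh$, with $g_n=h$. Then
\[
P_{t_n}h(x)-\tilde Q_1\cdots\tilde Q_nh(x)=\sum_{k=1}^n\mathcal R_k,\qquad
\mathcal R_k=\mu_{k-1}\big((P_{\gamma_k}-\tilde Q_k)g_k\big).
\]
For $k<n$ we have $\Lip(g_k)\le C(t_n-t_k)^{-1/\alpha}$. This follows from Lemma \ref{l:smooth} if $0\le h\le1$, and is immediate if $\Lip(h)\le1$.

Since $t_n-t_1\ge1$, \eqref{mom} and \eqref{Zmom} give $|\mathcal R_1|\le CV(x)\gamma_1^{1/\alpha}$.

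For the last step, Proposition \ref{p:EM} with a single step and \eqref{mom} give $\W(\mu_{n-1}P_{\gamma_n},\mu_{n-1}Q_n)\le CV(x)\gamma_n$. Since $t_{n-1}\ge1$, Lemma \ref{l:step} and \eqref{s3} then yield $|\mathcal R_n|\le CV(x)\gamma_n^{1/\alpha}$.

Let $1<k<n$. By \eqref{mom} and \eqref{loc}, $W_1(\mu_{k-1}P_{\gamma_k},\mu_{k-1}Q_k)\le CV(x)\gamma_k^{1+1/\alpha}$. Hence Lemma \ref{l:step} and \eqref{s3} give
\[
|\mathcal R_k|\le CV(x)\gamma_k^{2/\alpha}\,t_{k-1}^{-1/\alpha}(t_n-t_k)^{-1/\alpha}.
\]
For $s\in[t_{k-1},t_k]$, the hypotheses on the steps imply $s\le2t_{k-1}$ and $t_n-s\le3(t_n-t_k)$. Therefore
\[
\sum_{1<k<n}|\mathcal R_k|\le CV(x)\gamma_1^{2/\alpha-1}\int_0^{t_n}s^{-1/\alpha}(t_n-s)^{-1/\alpha}\dif s\le CV(x)\gamma_1^{2/\alpha-1}.
\]
As $1/\alpha>2/\alpha-1$, the proposition follows.
\end{proof}

\subsection{Proof of Lemma \ref{l:erg}}\label{s:erg}
We return to general $A$ and $b$ satisfying Assumption \ref{A1}. Constants now depend only on $\Theta$. Contraction under such assumptions is usually proved by coupling; see \cite{Eb} for diffusions and \cite{LW,HMW} for L\'evy noise. To make the independence of $d$ evident, we give a short argument in the spirit of Hairer and Mattingly's proof of Harris' theorem \cite{HM}.

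Put $r_0=\sqrt{K/\theta_1}$ and $r_1=2r_0+1$. Two solutions driven by the same noise satisfy
\begin{equation}\label{sync}
|X^x_t-X^y_t|\le\min\big\{e^{Lt}|x-y|,\ e^{-\theta_1t}|x-y|+r_0\big\}.
\end{equation}
Since $S_1$ is unbounded, \eqref{s2} provides $c\in(0,1)$ such that $\TV(\delta_xP_1,\delta_yP_1)\le1-c$ whenever $|x-y|\le r_1$. Let $\delta=ce^{-L}/(2r_1)$, and for Borel $h$ define
\[
[h]=\sup_{x,y}\frac{|h(x)-h(y)|}{1+\delta|x-y|}.
\]
If $[h]\le1$, then $h_1(x)=\inf_y\{h(y)+\delta|x-y|\}$ is $\delta$-Lipschitz and $0\le h-h_1\le1$. Treating $h-h_1$ and $h_1$ separately, we find
\[
|P_1h(x)-P_1h(y)|\le1-c+\frac c{r_1}|x-y|+\delta e^L|x-y|=1-c+\frac{3c}{2r_1}|x-y|.
\]
By \eqref{sync} and $r_0\le r_1/2$,
\[
|P_{1+t}h(x)-P_{1+t}h(y)|\le1-\frac c4+\frac{3c}{2r_1}e^{-\theta_1t}|x-y|.
\]
So there is $t_*=t_*(\Theta)$ such that $[P_{t_*}h]\le(1-\frac c4)[h]$ for all $h$. Also $[P_th]\le(1+\delta r_0)[h]$ for all $t$, by \eqref{sync}. Hence $[P_th]\le Ce^{-\rho t}[h]$ with $\rho=c/(4t_*)$.

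The decomposition of $h$ also shows that $|\mu(h)-\mu'(h)|\le[h]\,\W(\mu,\mu')$. Since $[h]\le1/\delta$ whenever $0\le h\le1$ or $\Lip(h)\le1$, we obtain \eqref{contr}. Moreover $P_th(x)-P_th(y)\to0$ for bounded $h$, so there is at most one invariant probability measure.

It remains to prove existence and the moment bounds. The process $O_t=\int_0^te^{-(t-s)}A\,\dif Z_s$ satisfies $\E|O_t|\le\Lambda\E|Z_1|\le C\sqrt d$. The difference $y_t=X^x_t-x-O_t$ solves $\dot y_t=b(x+y_t+O_t)+O_t$. By Assumption \ref{A1}, $v_t=(1+|y_t|^2)^{1/2}$ satisfies
\[
\dot v_t\le-\theta_1v_t+\theta_1+K+|b(x)|+(L+1)|O_t|.
\]
Therefore $\sup_t\E|X^x_t-x|\le CV(x)$. The Krylov--Bogoliubov theorem gives an invariant probability measure $\nu$, and $\nu(|\cdot-x|)\le CV(x)$ for every $x$. Thus $\W(\delta_x,\nu)\le CV(x)$. Finally, $\la y,b(y)\ra<0$ on large spheres, so $b$ has a zero $x_*$ by Brouwer's theorem. Hence $\nu(|b|)\le L\,\nu(|\cdot-x_*|)\le C\sqrt d$. \qed

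\appendix
\section{Lower bounds for a stable Ornstein--Uhlenbeck process}\label{s:low}

We prove Theorem \ref{T3}. Characteristic functions were used for the one-dimensional Pareto lower bound in \cite{CDSX,CJXX}, and we adapt that argument so that it is uniform in $d$. The total variation bound in \eqref{low1} needs a different idea: we choose a drift for which $\nu$ is isotropic but the law of the scheme is not. All constants, and the meaning of ``large $n$'', depend only on $\alpha$ and $(\gamma_k)$.

Let $d_2=2\lfloor d/3\rfloor$ and $d_1=d-d_2$, so that $d_1,d_2\ge d/3$. Let $J$ be a $d_2\times d_2$ matrix with $J^\top=-J$ and $J^2=-I$, and set
\[
b(x',x'')=(-x',\,-x''+Jx''),\qquad(x',x'')\in\R^{d_1}\times\R^{d_2}.
\]
Assumption \ref{A1} holds with the stated constants. The flow of $b$ at time $t$ is $e^{-t}$ times an orthogonal map, so $\nu=\law(\alpha^{-1/\alpha}Z_1)$. For $k\le n$ put
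\[
a_k=\prod_{j=k+1}^n|1-\gamma_j|,\qquad
\bar a_k=\prod_{j=k+1}^n\big((1-\gamma_j)^2+\gamma_j^2\big)^{1/2},\qquad
v_n=\sum_{k=1}^n\gamma_ka_k^\alpha.
\]
The $k$th innovation enters the first block of $Y^0_{t_n}$ multiplied by $\pm a_k$. It enters the second block multiplied by $\bar a_k$ times an orthogonal matrix.

We have $v_n=|1-\gamma_n|^\alpha v_{n-1}+\gamma_n$. Hence $y_n=(v_n-\frac1\alpha)/\gamma_n$ satisfies
\[
y_n=(1-c_n\gamma_n)y_{n-1}+\big(\tfrac{\alpha-1}2+o(1)\big)\gamma_n,\qquad\alpha-\omega-o(1)\le c_n\le\alpha+o(1).
\]
Since $\omega<\alpha$ and $\sum\gamma_n=\infty$, it follows that
\begin{equation}\label{vn}
\frac{\alpha-1}{2\alpha}\le\liminf_n\frac{v_n-1/\alpha}{\gamma_n}\le\limsup_n\frac{v_n-1/\alpha}{\gamma_n}\le\frac{\alpha-1}{2(\alpha-\omega)}.
\end{equation}
Let $\mathcal K=\{k:1\le t_n-t_k\le3\}$. For large $n$ we have $\gamma_j\le\frac12$ for all $j\ge\min\mathcal K$. Then
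\begin{equation}\label{window}
\sum_{k\in\mathcal K}\gamma_k\ge1,\qquad a_k\ge e^{-6}\quad\text{and}\quad
\frac{\bar a_k^2}{a_k^2}\ge1+\sum_{j=k+1}^n\gamma_j^2\ge1+\gamma_n\quad(k\in\mathcal K).
\end{equation}

\begin{proof}[Proof of the total variation bound in \eqref{low1}]
Let $\Delta S_k=S_{t_k}-S_{t_{k-1}}$. Given $S$, the two blocks of $Y^0_{t_n}$ are independent centred Gaussian vectors with covariances $2\Sigma I$ and $2\bar\Sigma I$, where
\[
\Sigma=\sum_{k\le n}a_k^2\Delta S_k,\qquad\bar\Sigma=\sum_{k\le n}\bar a_k^2\Delta S_k.
\]
By \eqref{window}, $\bar\Sigma-\Sigma\ge e^{-12}\gamma_n\sum_{k\in\mathcal K}\Delta S_k$, and the last sum stochastically dominates $S_1$. Also $\Sigma$ has the law of $v_n^{2/\alpha}S_1$, and $v_n$ is bounded. So $\ell=\log(\bar\Sigma/\Sigma)$ is nonnegative, and there is $c_1>0$ with $\PP(\ell\ge c_1\gamma_n)\ge\frac12$ for large $n$.

Let $F$ be the logarithm of the ratio of independent chi-square variables with $d_2$ and $d_1$ degrees of freedom, taken independent of $S$. The statistic $\log(|x''|^2/|x'|^2)$ has the law of $F$ under $\nu$, and the law of $F+\ell$ under $\law(Y^0_{t_n})$. Hence, for every $y\in\R$,
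\[
\TV\big(\nu,\law(Y^0_{t_n})\big)\ge\PP(F+\ell>y)-\PP(F>y)\ge\tfrac12\PP(y-c_1\gamma_n<F\le y).
\]
The variance of $F$ is $(\log\Gamma)''(d_1/2)+(\log\Gamma)''(d_2/2)\le C/d$. So with probability at least $\frac12$, $F$ lies in a fixed interval of length $C/\sqrt d$. Cover this interval by at most $1+C/(\sqrt d\,\gamma_n)$ intervals of length $c_1\gamma_n$. One of them has probability at least $c\min\{1,\sqrt d\,\gamma_n\}$, which proves the bound.
\end{proof}

\begin{proof}[Proof of the other three bounds]
Let $h(x)$ be the mean of $\cos\la e,x'\ra$ over unit vectors $e\in\R^{d_1}$. Then
\[
|h|\le1,\qquad\Lip(h)\le d_1^{-1/2}\le\sqrt{3/d},\qquad\nu(h)=e^{-1/\alpha}.
\]
Since $\E h(Y^0_{t_n})=e^{-v_n}$, the $W_1$ bound in \eqref{low1} follows from \eqref{vn}.

For the Pareto scheme, $\E h(\tilde Y^0_{t_n})=\prod_{k\le n}\phi(\gamma_ka_k^\alpha)$, where $\phi(y)=\E\cos\la e,\beta^{-1}y^{1/\alpha}\tilde Z_1\ra$ for any unit vector $e\in\R^d$. Let $\eps=y^{1/\alpha}/\beta$, and let $\zeta$ be one coordinate of a uniform point on the unit sphere of $\R^d$. Applying \eqref{trunc} with $\gamma=y$ and $g=1-\cos\la e,\cdot\ra$, for which $\mathcal Ag(0)=1$, gives
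\[
\phi(y)=1-y+\alpha\int_0^1\E[1-\cos(\eps r\zeta)]\,r^{-1-\alpha}\dif r.
\]
We have $1-\cos s\ge s^2/2-s^4/24$, $\E\zeta^2=1/d$, $\E\zeta^4\le3/d^2$, and $\eps^2/d\asymp y^{2/\alpha}$. As $1<2/\alpha<2$, there are $c,y_0>0$, depending only on $\alpha$, such that
\[
\phi(y)\ge1-y+2cy^{2/\alpha}\ge\exp(-y+cy^{2/\alpha}),\qquad0\le y\le y_0.
\]
Assumption \ref{A2} implies $\max_{k\le n}\gamma_ka_k^\alpha\to0$. By \eqref{window}, $\sum_k(\gamma_ka_k^\alpha)^{2/\alpha}\ge e^{-12}\gamma_n^{2/\alpha-1}$. Using \eqref{vn} and $2/\alpha-1<1$, we conclude that for large $n$,
\[
\E h(\tilde Y^0_{t_n})\ge\exp\big(-v_n+ce^{-12}\gamma_n^{2/\alpha-1}\big)\ge\nu(h)+c'\gamma_n^{2/\alpha-1}.
\]
The bounds on $|h|$ and $\Lip(h)$ now give both inequalities in \eqref{low2}.
\end{proof}

\end{document}
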